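# Optimal Small-Step Teaching Beyond Complete Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometry-Aware Teaching (GAT) is an optimal teacher for a Hessian-preconditioned learner when the pool is complete, meaning that the number of examples $n$ equals the dimension $d$. We determine what the best teacher achieves on every finite pool when the step is small. We assume realizable squared loss, exact preconditioning, and batches smaller than the pool. For a normalized step $h\le(\delta/12n)^8$, the optimal asymptotic rate lies between $(1-\delta)h\ell$ and $h\ell/(1-h)$, where $\ell$ is an explicit leverage parameter. On connected pools, which include all pools in general position with $n>d$, a teacher can therefore sustain, after a burn-in, almost the largest contraction that any batch can produce at any state. In the notation of GAT, with the least admissible covariance bound $R$, the known rates $\nu/R^2$ and $\nu/R$ improve to $(1-o(1))\nu$ as $\nu\to0$, and this is optimal. With singleton batches and small enough steps, GAT is suboptimal on every connected pool with $d\ge2$. For singleton batches and connected pools with $n=d+1$, we also find the optimal rate at every step $h\le1/2$, up to a factor $O(\log n)$.

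## 1 Introduction

In iterative and nonparametric teaching, a teacher who knows the target chooses the examples on which a gradient learner trains (Liu et al., 2017; Zhang et al., 2023). Anonymous (2026) equips this learner with the inverse Hessian of the pool and proposes GAT, which presents the batch with the largest preconditioned gradient. Let $R$ bound the whitened batch covariances, and let the step be $\nu/R$. For realizable squared loss, that paper proves an exponential rate of order $\nu/R^2$ for GAT, and of order $\nu/R$ for random and largest-residual selection. It also proves that no teacher beats GAT on a complete pool, where the rate is of order $\nu/R$.

The complete case suggests that the factor $R$ is the unavoidable cost of showing few examples at a time. For singleton batches $R\ge d$, and each update corrects only one of $d$ directions. However, the whitened examples of a complete pool are orthogonal, so they never interact. This raises the question: *How fast can the same learner be taught when its examples interact?*

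We answer this question for small steps. The optimal teacher first withholds the most effective batch, until the remaining error points in a direction that this batch corrects almost as well as possible. It then presents essentially that batch in almost every round, and uses the other examples only to keep the error pointing the same way. We call this strategy *Aligned Teaching*. On a connected pool it removes the factor $R$ from the asymptotic rate. The admissible step is inverse-polynomial in $n$, however weak the interactions are. Their strength enters only the burn-in, and only logarithmically.

Our contributions, all for realizable squared loss on finite pools, are the following.

- We determine the optimal small-step rate of the exactly preconditioned learner for every pool and every batch size $B<n$ (Theorem 10).
- For $B=1$ and sufficiently small steps, we show that the optimality of GAT fails on every connected pool with $d\ge2$. The loss in rate is $\Omega(\sqrt{d/\log n})$ on every such pool and $\Omega(n)$ on an explicit one (Corollary 11, Theorem 12).
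- For $B=1$ and connected pools with one redundant example, we give an explicit teacher for all $h\le1/2$. After a burn-in it halves the risk in $O(n+1/h)$ rounds on average, whereas a complete pool needs $\Theta(n/h)$ (Theorem 12).
- We give a connected pool on which no teacher obtains this effect without preconditioning (Proposition 13).

## 2 Related Works

**Teaching and Row Selection.** The guarantees of Anonymous (2026), the pool-based bounds of Liu et al. (2017), and the rates for random and greedy Kaczmarz iterations (Strohmer & Vershynin, 2009; Nutini et al., 2016) all bound the progress of one round from the worst state. For singleton batches on a connected pool, such an argument cannot certify more than an $O(\log n/d)$ fraction of our rate, as a Gaussian test state shows. Lessard et al. (2019) used optimal control to show that planned sequences can far outperform greedy ones. Their teacher synthesizes inputs and labels, while ours selects correctly labeled examples from a fixed pool.

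**Switched Linear Systems.** The optimal teaching rate is the negative logarithm of the stabilizability radius of the update matrices. Jungers & Mason (2017) bound this radius below by the least singular value of the matrices. Dettmann et al. (2020) add a volume bound and show that the singular-value bound is strict except in special cases. We prove that for every connected pool its exponent is nevertheless attained to leading order in the step.

The idea of aligning a state before contracting it appears in an example of Stanford & Urbano (1994), where a rotation is available. In continuous time, extremal exponents are studied through control on projective space (Colonius & Kliemann, 2000). Our matrices are all positive definite, and the difficulty is to reach and hold the alignment with discrete updates, at a step size that is uniform over pools. We use the plank theorem of Ball (1991) and fair scheduling (Tijdeman, 1980; Baruah et al., 1996).

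## 3 Background

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\odot$ for the entrywise product, and $|P|$ for the entrywise absolute value. The indicator vector of $S$ is $\mathbf 1_S$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise. The model is that of Anonymous (2026, Assumption 5).

**Assumption 1** (Finite pool and fixed learner). *The features $\psi_1,\dots,\psi_n\in\mathbb R^d$ are nonzero, $H=\frac1n\sum_j\psi_j\psi_j^\top\succ0$, and the labels are $\psi_j^\top c_*$. In round $t$ the teacher, who knows $c_t-c_*$, picks a set $S_t$ of $B$ distinct indices, where $1\le B<n$. The learner applies*
$$c_{t+1}=c_t-\frac{\eta}{B}H^{-1}\sum_{j\in S_t}\psi_j\psi_j^\top(c_t-c_*),\qquad h:=\frac{\eta n}{B}\in(0,1).$$

Put $u_j=(nH)^{-1/2}\psi_j$ and $a_t=H^{1/2}(c_t-c_*)$. For $p\in\mathbb R^n$ let $A_p=\sum_jp_ju_ju_j^\top$, and abbreviate $A_{\mathbf 1_S}$ to $A_S$. Then $A_{\mathbf 1}=I$, and hence $\|A_p\|\le\|p\|_\infty$. The pool risk and the update are
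$$E_t=\tfrac12\|a_t\|^2,\qquad a_{t+1}=G_{S_t}a_t,\qquad G_S=I-hA_S. \tag{1}$$
No update increases the risk. GAT maximizes $\|A_Sa_t\|$, and Random draws $S$ uniformly. The least admissible covariance bound is $R_*=\frac nB\max_S\|A_S\|$. The step $\eta=\nu/R$ with the default $R=n/B$ corresponds to $h=\nu$.

**Pool Geometry.** The matrix $P_{jk}=\langle u_j,u_k\rangle$ is an orthogonal projection. In particular, the row sums of $|P|$ are at most $\sqrt n$.

**Definition 2** (Components and batch leverage). *Join $j$ and $k$ when $P_{jk}\ne0$. The pool is connected if this graph is. In that case, $\gamma$ is the largest number such that the edges with $|P_{jk}|\ge\gamma$ still connect it. For any pool, let*
$$\ell=\max_\pi\ \min_C\ \mathbb E_{S\sim\pi}\|A_{S\cap C}\|, \tag{2}$$
*where $\pi$ ranges over distributions on batches and $C$ over components of the graph.*

The spaces $V_C=\operatorname{span}\{u_j:j\in C\}$ form an orthogonal decomposition of $\mathbb R^d$ that every $A_p$ preserves. We write $a_C$ for the part of $a$ in $V_C$. Uniform $\pi$ gives $\ell\ge B/n$, with equality for complete pools. For connected pools, $\ell=\max_S\|A_S\|=R_*B/n$.

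If $n>d$ and any $d$ features are independent, the pool is connected. Otherwise it would split into two groups spanning complementary proper subspaces. Each group would then be independent, forcing $n=d$.

**Definition 3** (Teaching rate). *The optimal rate is*
$$\varrho=\lim_{T\to\infty}-\frac1{2T}\log\ \sup_{a_0\ne0}\ \min_{S_0,\dots,S_{T-1}}\frac{E_T}{E_0}.$$
*The rate of a given teacher is defined likewise, with its expected risk in place of the minimum and with an upper limit.*

The limit defining $\varrho$ exists by submultiplicativity.

## 4 Aligned Teaching

We first bound the rates of existing teachers. We then construct the aligned teacher and state its guarantee. Assumption 1 holds throughout this section, and all proofs are in Appendix A.

### 4.1 Limits of Random, Fixed, and Greedy Selection

**Proposition 4** (Rates of Existing Teachers).

*(a) On every pool, Random has rate at most $-\log(1-hB/n)$.*

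*(b) On a connected pool with $B=1$, any sequence fixed independently of $a_0$ has rate at most $h\ell/((1-h)d)$.*

*(c) Fix a connected pool with $d\ge2$, and let $B=1$. As $h\to0$, GAT has rate at most $(\ell_{\rm G}+o(1))h$, where*
$$\ell_{\rm G}=\min_{\|a\|=1}\max_j\|u_j\|\,|\langle u_j,a\rangle|,\qquad \ell_{\rm G}<\ell,\qquad \ell_{\rm G}\le\ell\sqrt{\frac{2\log(2n)}{d-1}}.$$

Part (c) holds because GAT can trap the error near the direction in which its own score is smallest.

### 4.2 Aligning the Error with a Batch

If the error is a top eigenvector of $A_S$, repeating $S$ contracts it by $1-h\|A_S\|$ per round. This direction is unstable, since deviations from it decay more slowly and must be corrected. Example $j$ can correct them only in proportion to its own residual, which may be tiny or zero. We therefore look for a nearly optimal direction in which each residual is comparable to the disturbance it receives from the others.

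Fix a batch $S$, a tolerance $\delta\in(0,1)$, and a step $h\le(\delta/(12n))^8$. Set
$$g=\frac{\delta}{2n},\qquad K=128g^{-6},\qquad N=\lceil512g^{-2}\rceil.$$
Since $h\le(g/6)^8$ and $20\cdot128\cdot513<6^8$, we have
$$20hKN\le1. \tag{3}$$

**Lemma 5** (Comparable Residuals). *Each component $C$ has a set $J_C\subseteq S\cap C$ with $\mu_C:=\|A_{J_C}\|\ge\|A_{S\cap C}\|-gB$ and the following property. If $J_C\neq\emptyset$, there are $q\in\mathbb R^C$ and $v_C\in V_C$ such that:*

1. *$\|q-\mathbf 1_{J_C}\|_\infty\le g/4$.*
2. *$A_qv_C=\mu_Cv_C$, and the remaining eigenvalues of $A_q$ on $V_C$ are at most $\mu_C-3g/4$.*
3. *For all $j\in C$, the residual $r_j=\langle u_j,v_C\rangle$ is nonzero and $\sum_{k\in C}|P_{jk}||r_k|\le K|r_j|$.*

Call $C$ *active* if $J_C\ne\emptyset$. The constant $K$ does not depend on the sizes of the entries of $P$, which is why our step threshold is uniform over pools.

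Because $A_{\mathbf 1}=I$, shifting or rescaling $q$ preserves the eigenvectors of $A_q$. This yields two vectors of presentation frequencies. One makes $v_C$ decay quickly, and the other makes it the slowest direction.

**Lemma 6** (Two Frequency Vectors). *There are $p^+,p^-\in[g/2,1-g/2]^n$, each with sum $B$, such that $A_{p^\pm}v_C=\lambda_C^\pm v_C$ for every active $C$. Moreover,*
$$\lambda_C^+\ge(1-ng)\mu_C+3g/4,$$
*and the remaining eigenvalues of $A_{p^-}$ on $V_C$ are at least $\lambda_C^-+3g^2/16$.*

**Definition 7** (Alignment). *A state $a$ is $X$-aligned if there are $x\in\mathbb R^n$ with $\|x\|_\infty\le X$ and real numbers $\theta_C$ such that*
$$a_C=\theta_C(I+hA_x)v_C\qquad\text{for every active }C.$$

One can read $x_j$ as the number of presentations owed to example $j$. The next lemma keeps these debts bounded using legal batches.

**Lemma 8** (Holding the Alignment). *Let $p\in\{p^+,p^-\}$, with eigenvalues $\lambda_C$. From any $3$-aligned state, some $N$ batches lead to a $2$-aligned state with*
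$$\theta_C'=(1+h\bar x)(1-h\lambda_C)^N\theta_C,\qquad|\bar x|\le3.$$
*Their vector $m$ of presentation counts satisfies $\|m-Np\|_\infty\le8$.*

**Lemma 9** (Reaching the Alignment). *There is $T_1<\infty$, independent of the state, such that every state can be made $3$-aligned within $T_1$ rounds. On a connected pool, $T_1=O\big(n^3\delta^{-2}h^{-1}\log\frac1{h\gamma}\big)$.*

The aligned teacher applies Lemma 9, which uses $p^-$, and then repeats Lemma 8 with $p^+$. If the pool has several components, it divides its time among batches according to an optimal $\pi$ in (2).

### 4.3 The Optimal Rate and Its Comparison with GAT

**Theorem 10** (Optimal Small-Step Rate). *Under Assumption 1, let $0<\delta<1$ and $h\le(\delta/(12n))^8$. On every pool,*
$$(1-\delta)\,h\ell\ \le\ \varrho\ \le\ \frac{h\ell}{1-h}. \tag{4}$$
*If the pool is connected, there is $T_0=O\big(n^3\delta^{-2}h^{-1}\log\frac1{h\gamma}\big)$ such that, from every initialization, some batch sequence satisfies*
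$$(1-h\ell)^{2t}E_0\ \le\ E_t\ \le\ e^{-2(1-\delta)h\ell\,(t-T_0)}E_0\qquad\text{for all }t\ge0. \tag{5}$$
*The upper bound in (4) holds for every $h<1$. The lower bound in (5) holds for every $h<1$ and every batch sequence.*

For a complete pool, (4) gives the rate $hB/n$ to leading order, in agreement with Anonymous (2026, Proposition 10). For connected pools the answer is larger by the factor $R_*$.

**Corollary 11** (Removing the Covariance Bound). *On a connected pool, use the step $\eta=\nu/R_*$ with $\nu\le(\delta/(12n))^9$. Then*
$$(1-\delta)\nu\le\varrho\le-\log(1-\nu).$$
*For a fixed connected pool and $\nu\to0$, the optimal rate is at least $R_*-o(1)$ times that of Random. If also $B=1$ and $d\ge2$, it is at least $d-o(1)$ times that of any fixed sequence, and at least $\ell/\ell_{\rm G}-o(1)$ times that of GAT.*

The learner and its step are the same in all these comparisons, so the gain is due to example selection alone.

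## 5 Examples and Larger Steps

**A restriction on the step is necessary.** The volume bound of Dettmann et al. (2020, Theorem 2) gives, on every pool,
$$\varrho\le\frac1d\left(\log\binom nB+B\log\frac1{1-h}\right). \tag{6}$$
For $B=1$ and $h\le1/2$, a rate of order $h\ell$ therefore requires $h\ell=O(\log n/d)$.

**One redundant example.** When $n=d+1$, this necessary condition is sharp up to the logarithm. Here $P=I-\zeta\zeta^\top$ for a unit vector $\zeta$. The pool is connected exactly when all the weights $\omega_j=\zeta_j^2$ are positive. Let $\omega_0=\min_j\omega_j$.

**Theorem 12** (Pools with One Redundant Example). *Under Assumption 1, let the pool be connected, with $n=d+1$, $B=1$ and $h\le1/2$. For every $\varepsilon\in(0,1)$ and every initialization, an explicit teacher reaches $E_t\le\varepsilon E_0$ within*
$$O\left(\Big(n+\frac1h\Big)\log\frac1\varepsilon+\frac nh\log\frac1{h\omega_0}\right) \tag{7}$$
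*rounds. Consequently,*
$$\Omega\big(\min\{h,1/n\}\big)\le\varrho\le O\big(\min\{h,(\log n)/n\}\big).$$
*Suppose also that $n\ge3$ and all weights are equal, and put $k=\lfloor(n-1)/2\rfloor$. Then there is an initialization from which GAT has $E_t\ge(1-h)^{2t/k}E_0$ for all $t$, and from which every teacher needs $\Omega(n/h)$ rounds to halve the risk.*

Take a complete pool and add one feature, of arbitrarily small norm, whose coordinates in the basis of existing features are all nonzero. At any fixed $h\le1/n$, this multiplies the optimal rate by $\Theta(n)$. With equal weights, GAT misses this gain. The last assertion of the theorem shows that the burn-in in (7) is necessary up to its logarithm.

**The role of preconditioning.** Our construction uses $A_{\mathbf 1}=I$ to turn the fastest direction into the slowest. Connectivity alone does not suffice.

**Proposition 13** (A First-Order Obstruction). *Let $0<s^2\le1/6$. The connected pool $(1,s),(1,-s),(1,0)$ has Hessian condition number $\kappa=3/(2s^2)$. For the unpreconditioned learner with $B=1$, step $0<\eta\le1$ and initial error $(0,1)$, every teacher has*
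$$E_t\ge\Big(1-\frac{9\eta}{2\kappa}\Big)^{2t}E_0.$$

## 6 Concluding Remarks and Future Work

For realizable squared loss, exact preconditioning and small steps, the optimal teaching rate is $h\ell$ to leading order. Complete pools minimize $\ell$, and on connected pools the covariance bound disappears from the rate.

These gains concern high accuracy and follow a burn-in. They count teaching rounds in exact arithmetic, and we make no claim about the running time of the general teacher. The exponent $8$ is not optimized. For $B=1$, it remains open whether the rate stays of order $h\ell$ up to $h\ell\approx1/d$ on every connected pool, as it does when $n=d+1$.

# Appendix

## A Proofs

We use two published results.

**Lemma 14** (Plank theorem; Ball, 1991, Theorem 2). *Let $\phi_1,\dots,\phi_k$ be linear functionals of norm one on a finite-dimensional real normed space, and let $b_1,\dots,b_k\in\mathbb R$. Some $\xi$ in the unit ball satisfies $|\phi_j(\xi)-b_j|\ge1/k$ for all $j$.*

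**Lemma 15** (Fair schedules; Baruah et al., 1996). *Let the integers $0<m_j<N$ satisfy $\sum_jm_j=NB$. There are sets $S_0,\dots,S_{N-1}$ of size $B$ with $\big\|\sum_{s<t}\mathbf 1_{S_s}-tm/N\big\|_\infty<1$ for $0\le t\le N$. In particular, index $j$ occurs exactly $m_j$ times.*

### A.1 Proof of Proposition 4

*Proof.* (a) We have $\mathbb Ea_t=(1-hB/n)^ta_0$. Apply Jensen's inequality.

(b) Each $G_{\{j\}}$ has determinant at least $1-h\ell\ge e^{-h\ell/(1-h)}$. Any product $W$ satisfies $\|W\|\ge|\det W|^{1/d}$.

(c) Let $\Phi(a)=\max_j\|u_j\||\langle u_j,a\rangle|$. This is a norm, and GAT picks a maximizing index. Here $\ell=\max_j\|u_j\|^2\le1$. A unit vector parallel to no $u_j$ shows that $\ell_{\rm G}<\ell$. For a standard Gaussian vector $Y$, we have $\mathbb E\Phi(Y)\le\ell\sqrt{2\log(2n)}$ and $\mathbb E\|Y\|\ge\sqrt{d-1}$, which gives the other bound on $\ell_{\rm G}$.

Start at a unit vector $a_0$ with $\Phi(a_0)=\ell_{\rm G}$. On $a_0^\perp$, the function $s\mapsto\Phi(a_0+s)$ is convex and piecewise linear. It is at least $\ell_{\rm G}\sqrt{1+\|s\|^2}$, so its only minimizer is $0$. Hence there is $c\in(0,1]$, depending only on the pool, with
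$$\Phi(a_0+s)\ge\ell_{\rm G}+c\|s\|.$$

By homogeneity, consider a state $a=a_0+s$ with $\|s\|\le1$. Let GAT pick $j$, and put $\xi=\operatorname{sign}(\langle u_j,a\rangle)\|u_j\|u_j$. The next state is $a-\tau\xi$, where $0<\tau\le h\|a\|\le2h$. Also $\|\xi\|\le1$ and
$$\langle\xi,s\rangle=\Phi(a)-\langle\xi,a_0\rangle\ge c\|s\|.$$
The next state is thus a multiple of $a_0+s'$, with $s'\perp a_0$ and
$$\|s'\|^2\le\frac{\|s\|^2-2\tau c\|s\|+\tau^2}{(1-\tau)^2}.$$

Let $h\le c^2/16$. If $2h/c\le\|s\|\le c/2$, then $2\|s\|^2+\tau\le2c\|s\|$, which gives $\|s'\|\le\|s\|$. If $\|s\|<2h/c$, then $\|s'\|\le(2h/c+2h)/(1-2h)\le8h/c$. So $\|s\|\le8h/c\le c/2$ in every round. The selected example therefore satisfies
$$\langle u_j,a\rangle^2\le\Phi(a)\|a\|\le(\ell_{\rm G}+8h/c)\|a\|^2,$$
and $E_{t+1}\ge\big(1-2h(\ell_{\rm G}+8h/c)\big)E_t$ for all $t$. ∎

### A.2 Proof of Lemma 5

*Proof.* All indices lie in $C$.

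**Pruning the batch.** Choose $J=J_C\subseteq S\cap C$ to maximize $\|A_J\|-g|J|$, and put $\mu=\|A_J\|\le1$. Comparison with $S\cap C$ gives $\mu\ge\|A_{S\cap C}\|-gB$.

Suppose $J\neq\emptyset$. Let $v^0$ be a top unit eigenvector of $A_J$, and put $\rho_j=\langle u_j,v^0\rangle$. For each $j\in J$, maximality gives $\|A_{J\setminus\{j\}}\|\le\mu-g$. Testing on $v^0$ shows that
$$\mu\ge g,\qquad \rho_j^2\ge g\quad(j\in J).$$
On $u_j^\perp$, the quadratic forms of $A_J$ and $A_{J\setminus\{j\}}$ agree. By the min–max principle, all eigenvalues of $A_J$ after the first are at most $\mu-g$.

**Choosing scales.** Put $\tau=g/(4n)$ and $\alpha=g^3/16$. Define $w$ by
$$w_j=1\quad(j\in J),\qquad w_j=\tau(|P|w)_j\quad(j\notin J).$$
Since $\tau\sqrt n<1$, the right sides define a contraction of $[0,1]^C$ in the maximum norm, so a solution exists there. A zero entry would force all its neighbors to vanish. As $C$ is connected and $J\ne\emptyset$, all entries are positive. The vector $f=|P|w$ satisfies
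$$0<f\le w/\tau,$$
with equality on the right outside $J$.

**Avoiding cancellation.** The functional $\xi\mapsto(P(\xi\odot w))_j$ has norm $f_j$ with respect to $\|\xi\|_\infty$. By Lemma 14, some $\xi\in[-1,1]^C$ makes $z=\rho\odot\mathbf 1_J+\alpha\,\xi\odot w$ satisfy
$$|(Pz)_j|\ge\alpha f_j/n\qquad\text{for all }j. \tag{8}$$
Set $v_C=\mu^{-1}\sum_kz_ku_k$. Then $r=Pz/\mu$ has no zero entry. With $q_j=z_j/r_j$ we get
$$A_qv_C=\sum_jq_jr_ju_j=\mu v_C.$$

**Property 1.** For $j\notin J$, (8) gives $|q_j|\le\mu nw_j/f_j\le n\tau=g/4$.

For $j\in J$, use $P(\rho\odot\mathbf 1_J)=\mu\rho$, $\mu\ge g$ and $n\le1/g$ to obtain
$$|r_j-\rho_j|\le\alpha\sqrt n/\mu\le g^{3/2}/16,\qquad|z_j-\rho_j|\le\alpha\le g^{3/2}/16.$$
Thus $|r_j|\ge\sqrt g/2$, and $|q_j-1|=|z_j-r_j|/|r_j|\le g/4$.

**Property 2.** We have $\|A_q-A_J\|\le g/4$. By Weyl's inequality, all eigenvalues of $A_q$ on $V_C$ after the first are at most $\mu-3g/4$. The eigenvalue $\mu$ must therefore be the first.

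**Property 3.** Since $|z|\le2w$, we have $\mu|r|\le2f\le2w/\tau$. Applying $|P|$ and then (8) gives
$$\mu|P||r|\le\frac{2f}{\tau}\le\frac{2n}{\alpha\tau}\,\mu|r|,\qquad\frac{2n}{\alpha\tau}=\frac{128n^2}{g^4}\le K.\qquad∎$$

### A.3 Proof of Lemma 6

*Proof.* Concatenate the vectors $q$, using zeros on inactive components. Let $J=\bigcup_CJ_C$ and $\Delta=q-\mathbf 1_J$, so that $|J|\le B$ and $\|\Delta\|_\infty\le g/4$. A bar denotes the mean of the entries. With $\beta=(n-B)/(n-|J|)\in(0,1]$, define
$$p^+=gB\,\mathbf 1+(1-ng)\big[(1-\beta)\mathbf 1+\beta(q-\bar\Delta\mathbf 1)\big],\qquad p^-=\frac Bn\mathbf 1-\frac g4(q-\bar q\mathbf 1).$$

The bracket has sum $(1-\beta)n+\beta|J|=B$, and its entries lie in $[-g/2,1+g/2]$. Since $1\le B\le n-1$, the vector $p^+$ has sum $B$ and entries in $[g/2,1-g/2]$. The same holds for $p^-$, because $\|q-\bar q\mathbf 1\|_\infty\le2$ and $g\le B/n\le1-g$.

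Both matrices $A_{p^\pm}$ are linear combinations of $I$ and $A_q$. Using $\mu_C\le1$,
$$\lambda_C^+=gB+(1-ng)(1-\beta+\beta\mu_C-\beta\bar\Delta)\ge(1-ng)\mu_C+3g/4.$$
For $p^-$, the spectrum of $A_q$ is shifted and multiplied by $-g/4$. The gap $3g/4$ at the top becomes a gap $3g^2/16$ at the bottom. ∎

### A.4 Proof of Lemma 8

*Proof.* Let $x$ witness the alignment, and let $\bar x$ be its mean. Then
$$I+hA_x=(1+h\bar x)(I+hA_{x_0}),\qquad x_0=\frac{x-\bar x\mathbf 1}{1+h\bar x}.$$
The vector $x_0$ has sum zero, and $\|x_0\|_\infty\le7$.

**The batches.** The vector $Np+x_0$ has sum $NB$. Since $Ng/2\ge8$, its entries lie in $[1,N-1]$. Round each entry up or down, preserving the sum, to obtain $m$. Then $\|m-Np\|_\infty\le8$. Schedule these counts by Lemma 15, and put
$$\hat x_t=x_0+tp-\sum_{s<t}\mathbf 1_{S_s}=\Big(1-\frac tN\Big)x_0+\frac tN(x_0+Np-m)+\Big(\frac{tm}N-\sum_{s<t}\mathbf 1_{S_s}\Big).$$
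The second expression gives $\|\hat x_t\|_\infty\le8$ and $\|\hat x_N\|_\infty\le1$.

**The exact dynamics.** Set $M_{jk}=P_{jk}r_k/r_j$ when $j,k$ lie in the same active component, and $M_{jk}=0$ otherwise. Lemma 5 gives $\|My\|_\infty\le K\|y\|_\infty$. For $j$ in an active component $C$, we have $\langle u_j,A_yv_C\rangle=r_j(My)_j$. Hence
$$A_{S_t}A_yv_C=A_{\mathbf 1_{S_t}\odot My}\,v_C.$$
Together with $A_pv_C=\lambda_Cv_C$, this yields the identity
$$G_{S_t}(I+hA_{x_t})v_C=(1-h\lambda_C)(I+hA_{x_{t+1}})v_C,$$
where, for $j\in C$,
$$(1-h\lambda_C)\,x_{t+1,j}=x_{t,j}+p_j-\mathbf 1_{S_t}(j)\big(1+h(Mx_t)_j\big). \tag{9}$$
On inactive components, define $x_{t+1}$ by (9) with $\lambda_C=0$. In all cases $0\le\lambda_C\le1$.

**The accumulated error.** We claim that $\|x_t-\hat x_t\|_\infty\le20hKt$ for $t\le N$. If this holds at $t<N$, then (3) gives $\|x_t\|_\infty\le9$. By (9),
$$\|x_{t+1}\|_\infty\le\frac{10+9hK}{1-h}\le11.$$
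Using (9) again, $x_{t+1}$ differs from $x_t+p-\mathbf 1_{S_t}$ by at most $11h+9hK\le20hK$ in each entry. This proves the claim by induction, and so $\|x_N\|_\infty\le2$. The scalar factors multiply to the stated $\theta_C'$. ∎

### A.5 Proof of Lemma 9

A *word* is a product of update matrices $G_S$, possibly empty. We first show that a short word removes any accidental orthogonality.

**Lemma 16.** *There are a finite set $\mathcal F$ of words and a number $c>0$ with the following property. For any choice of unit vectors $\phi_C,b_C\in V_C$, some $F\in\mathcal F$ has $|\langle\phi_C,Fb_C\rangle|\ge c$ for all $C$. On a connected pool, one may take the words of length at most $n$, with $c=(h\gamma/6)^n/n$.*

*Proof.* If $j\in U$ and $|U|=B+1$, then
$$u_ju_j^\top=\frac1B\sum_{i\in U}A_{U\setminus\{i\}}-A_{U\setminus\{j\}}.$$
Since $A_S=(I-G_S)/h$, each $u_ju_j^\top$ is a linear combination of words of length at most one, with absolute coefficients summing to at most $6/h$.

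Suppose the pool is connected. Because $A_{\mathbf 1}=I$, there are indices $j_1,j_k$ with $|\langle u_{j_1},b\rangle|\ge n^{-1/2}$ and $|\langle u_{j_k},\phi\rangle|\ge n^{-1/2}$. Join them by a path $j_1,\dots,j_k$, with $k\le n$, whose edges have $|P_{j_ij_{i+1}}|\ge\gamma$. Then
$$\big|\big\langle\phi,\ u_{j_k}u_{j_k}^\top\cdots u_{j_1}u_{j_1}^\top b\big\rangle\big|\ge\gamma^n/n.$$
Expanding the product into words proves the connected case.

In general, this argument gives each component separately a word of length at most $n$ with nonzero inner product. Let $S_1,\dots,S_L$ run through the list of all batches $n$ times. For $k\in\mathbb Z_{\ge0}^L$, put
$$f_C(k)=\big\langle\phi_C,\ G_{S_L}^{k_L}\cdots G_{S_1}^{k_1}b_C\big\rangle.$$
No $f_C$ vanishes identically. The matrices $G_S$ are positive definite, so each $f_C$ is a finite linear combination of functions $e^{\langle y,k\rangle}$ with $y\in\mathbb R^L$. Distinct functions of this form are linearly independent. In $\prod_Cf_C$, the term with the lexicographically largest exponent cannot cancel. Hence a single word works for all components. It also works in a neighborhood of the given unit vectors, so compactness yields $\mathcal F$ and $c$. ∎

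*Proof of Lemma 9.* The state $v=\sum_{C\text{ active}}v_C$ is $0$-aligned. Apply Lemma 8 repeatedly to it with $p^-$, obtaining words $W_1,W_2,\dots$ of length $N$. Put $Z=W_k\cdots W_1$. Then $Zv$ is $2$-aligned. We show that, after a short initial word, $Z$ also aligns any other state.

**Lengths and areas.** Put $\tau=hNg^2/32$. By (3) and the choice of $N$, both $8h$ and $(hN)^2$ are at most $\tau/2$. Expanding $W_i$ and using the bound on its counts gives
$$\|W_i-(I-hNA_{p^-})\|\le8h+\big((1+h)^N-1-hN\big)\le8h+(hN)^2\le\tau.$$

Restrict all operators to $V_C$ for an active $C$, and put $\sigma=1-hN\lambda_C^-$. The matrix $I-hNA_{p^-}$ is positive definite. By Lemma 6, its top eigenvalue is $\sigma$ and the others are at most $\sigma-6\tau$. So $W_i$ multiplies two-dimensional areas by at most
$$(\sigma+\tau)(\sigma-5\tau)\le(\sigma-2\tau)^2. \tag{10}$$
On the other hand, $(1-3h)(1-h\lambda_C^-)^N\ge\sigma-3h\ge\sigma-\tau$. Lemma 8 therefore gives
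$$\|Zv_C\|\ge\tfrac12(\sigma-\tau)^k\|v_C\|. \tag{11}$$

**Angles.** Let $a$ be any state. A component with $a_C=0$ is already aligned, with $\theta_C=0$. For the other active components, apply Lemma 16 with $b_C=a_C/\|a_C\|$ and with $\phi_C$ a top right singular vector of $Z$ on $V_C$. By (11), the resulting word $F$ satisfies
$$\|ZFa_C\|\ge\tfrac c2(\sigma-\tau)^k\|a_C\|.$$
Since $\|F\|\le1$, (10) and (11) now bound the angle $\varphi_C$ between $ZFa_C$ and $Zv_C$:
$$\sin\varphi_C\le\frac4c\left(\frac{\sigma-2\tau}{\sigma-\tau}\right)^{2k}\le\frac4c\,e^{-2\tau k}.$$
If $\dim V_C=1$, the left side is zero. Choose $k$, independently of $a$, so that
$$\frac4c\,e^{-2\tau k}\le\frac{h\min_{j\in C}|r_j|}{2\|v_C\|}\qquad\text{for every active }C. \tag{12}$$

**From angles to alignment.** The vector $Zv_C$ is a nonzero multiple of $y=(I+hA_x)v_C$, where $\|x\|_\infty\le2$ and $\|y\|\le2\|v_C\|$. By (12), the projection of $y$ onto the line through $ZFa_C$ is a nonzero vector $y+e$ with $\|e\|\le h\min_{j\in C}|r_j|$. Now
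$$e=\sum_{j\in C}\langle u_j,e\rangle u_j=hA_{x'}v_C,\qquad x'_j=\frac{\langle u_j,e\rangle}{hr_j}\in[-1,1].$$
Different components use disjoint coordinates of $x'$. Hence $ZFa$ is $3$-aligned.

**The time bound.** On a connected pool, some $|r_j|$ is at least $\|v\|/\sqrt n$. Applying property 3 of Lemma 5 along paths gives $\min_j|r_j|\ge(\gamma/K)^n\|v\|/\sqrt n$. Since $K\le1/h$, condition (12) holds with $k=O\big(\tau^{-1}n\log\frac1{h\gamma}\big)$. The number of rounds is at most $n+kN$, and $N/\tau=32/(hg^2)$. ∎

### A.6 Proofs of Theorem 10 and Corollary 11

*Proof of Theorem 10.* **Limits on all teachers.** Every batch sequence satisfies
$$\|a_{T,C}\|\ge\|a_{0,C}\|\prod_{t<T}\big(1-h\|A_{S_t\cap C}\|\big).$$
On a connected pool this is the lower bound in (5). In general, take $\|a_{0,C}\|=1$ for all $C$. Applying (2) to the empirical distribution of the batches gives a component with $\sum_{t<T}\|A_{S_t\cap C}\|\le T\ell$. Hence $E_T/E_0\ge n^{-1}e^{-2Th\ell/(1-h)}$, which proves the upper bound in (4).

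**One phase.** Fix a batch $S$. Apply Lemma 9, and then apply Lemma 8 $k$ times with $p^+$. By Lemma 6 and $Ng\ge4$,
$$(1+3h)(1-h\lambda_C^+)^N\le e^{-hN(1-ng)\mu_C}.$$
In a $3$-aligned state, $\|a_C\|$ lies between $(1-3h)|\theta_C|\|v_C\|$ and $(1+3h)|\theta_C|\|v_C\|$. No update increases any $\|a_C\|$. The phase therefore takes at most $T_1+kN$ rounds and multiplies $\|a_C\|$ by at most
$$2\exp\Big(-kNh(1-ng)\big(\|A_{S\cap C}\|-gB\big)\Big). \tag{13}$$
This also holds for inactive components, where $\|A_{S\cap C}\|\le gB$.

Since $\ell\ge B/n$ and $ng=\delta/2$,
$$(1-ng)(\ell-gB)\ge(1-ng)^2\ell\ge(1-\delta)\ell. \tag{14}$$

**General pools.** Let $\pi$ attain (2). Run one phase for each batch $S$, with $\lfloor k\pi(S)\rfloor$ blocks. In this paragraph, $O(1)$ means independent of $k$ and $a_0$. The total length is at most $kN+O(1)$. By (13) and (14), every component shrinks by a factor at most $O(1)\,e^{-kN(1-\delta)h\ell}$. Letting $k\to\infty$ proves the lower bound in (4).

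**Connected pools.** Run one infinite phase with $\|A_S\|=\ell$. Since $(1-ng)^2\ell\ge1/(4n)$, a delay of $4n/h$ rounds absorbs the factor $2$ in (13). A further $N$ rounds absorb an unfinished block. Thus (5) holds with $T_0=T_1+N+4n/h$. For $t\le T_0$, it follows from $E_t\le E_0$. ∎

*Proof of Corollary 11.* The step $\eta=\nu/R_*$ gives $h\ell=\nu$ and $h\le n\nu\le(\delta/(12n))^8$. Apply Theorem 10 and compare with Proposition 4, letting $\delta\to0$ as $\nu\to0$. ∎

### A.7 Proofs of Equation (6) and Theorem 12

*Proof of (6), following Dettmann et al. (2020).* Suppose every state can be shrunk by a factor $s$ in $T$ rounds. Then the unit ball is covered by the preimages of the ball of radius $s$ under the $\binom nB^T$ words of length $T$. Each such word has determinant at least $(1-h)^{BT}$. Comparing volumes gives $1\le\binom nB^Ts^d(1-h)^{-BT}$. ∎

*Proof of Theorem 12.* **Reduction to averaging.** The vector $(\langle u_j,a\rangle)_j$ lies in the range of $P$, so it can be written as $P(\zeta\odot y)$. Its entries are $\zeta_j(y_j-\bar y)$, where now $\bar y=\sum_j\omega_jy_j$. Presenting example $j$ amounts to the single change
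$$y_j\leftarrow(1-h)y_j+h\bar y,$$
and $2E=\sum_j\omega_j(y_j-\bar y)^2$.

Let $D_0>0$ be the initial range of $y$. Then $2E_0\ge\omega_0D_0^2/2$, while $2E$ never exceeds the squared range. It suffices to reduce the range to $\varepsilon'D_0$, where $\varepsilon'=\sqrt{\varepsilon\omega_0/2}$.

**Preparation.** Of a largest and a smallest entry, one has weight at most $1/2$. By symmetry, assume that $y_1$ is largest and $\omega:=\omega_1\le1/2$. Then $y_1-\bar y\ge\omega_0D_0$. Put $b_-=\min_jy_j$ and $b_+=y_1-\omega_0D_0/2$.

While some $j\ne1$ has $y_j>b_+$, present it. Each such round lowers $\bar y$, and lowers $y_j$ by at least $h\omega_0D_0/2$. After at most $n\lceil1/h\rceil$ rounds, all $y_j$ with $j\ne1$ lie in $[b_-,b_+]$.

We maintain this containment. Write $\sigma=b_+-b_-$, $\Gamma=y_1-b_+>0$ and $D=\Gamma+\sigma$. Then
$$b_-+\omega\Gamma\le\bar y\le b_++\omega\Gamma. \tag{15}$$
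The teacher repeatedly performs whichever of the following two operations applies.

**Compression, when $\sigma\ge3h\omega\Gamma$.**

- If $\bar y\ge b_-+\sigma/2$, present indices $j\ne1$ with $y_j<b_-+\sigma/4$ until none remains. Then raise $b_-$ by $\sigma/4$.
- Otherwise, present indices $j\ne1$ with $y_j>b_+-\sigma/4$ until none remains. Then lower $b_+$ by $\sigma/4$.

The mean moves away from the quarter being emptied, so the inequality defining the case persists. In the first case, (15) shows that an updated entry is at most
$$b_+-\tfrac34(1-h)\sigma+h\omega\Gamma\le b_+-\tfrac38\sigma+\tfrac13\sigma\le b_+.$$
In the second case, it is at least $\bar y\ge b_-$. So the containment is preserved.

In the first case, $\bar y-y_j\ge(\bar y-b_-)/2\ge\max\{\sigma/4,\omega\Gamma/2\}$. In the second, $y_j-\bar y\ge\sigma/4$, and (15) gives $\sigma/4\ge\omega\Gamma/2$. A compression therefore takes at most
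$$n\left\lceil\min\Big\{\frac1h,\ \frac{\sigma}{2h\omega\Gamma}\Big\}\right\rceil \tag{16}$$
rounds. It multiplies $\sigma$ by $3/4$, does not decrease $\Gamma$, and does not increase $D$.

**Contraction, when $\sigma<3h\omega\Gamma$.** Present example $1$. We have $(1-\omega)\Gamma\le y_1-\bar y\le(1-\omega)D$ and $D\le2\Gamma$. So $y_1$ falls by at least $h\Gamma/2\ge hD/4$. It falls by at most $\frac12(1-\omega)(1+\frac32\omega)\Gamma\le\frac{25}{48}\Gamma$. Afterwards, $\Gamma>0$ and $\sigma<7h\omega\Gamma$.

**Counting rounds.** Stop when $D\le\varepsilon'D_0$. There are $O(h^{-1}\log(1/\varepsilon'))$ contractions. A compression starts only when $\sigma\ge h\omega D>h\omega_0\varepsilon'D_0$, so there are $O\big(\log\frac1{h\omega_0\varepsilon'}\big)$ compressions.

Before the first contraction, $\Gamma\ge\omega_0D_0/2$. Only $O\big(\log\frac1{h\omega_0}\big)$ compressions occur in that period, and each costs $O(n/h)$ rounds. From the first contraction on, $\sigma<7h\omega\Gamma$ always holds, so by (16) each compression costs at most $4n$ rounds. Summing gives (7), and hence the lower bound on $\varrho$. The upper bound follows from (6) and the upper bound in (4).

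**Equal weights.** GAT now selects an index maximizing $|y_j-\bar y|$. Start with $k$ entries equal to one and the others zero. As long as $y\ge0$ has only these $k<n/2$ positive entries, $\bar y<\frac12\max_jy_j$. So GAT never selects a zero entry, and each round multiplies one positive entry by at least $1-h$. By the Cauchy–Schwarz and AM–GM inequalities,
$$2E_t\ge\frac1n\Big(1-\frac kn\Big)\|y\|^2\ge\frac kn\Big(1-\frac kn\Big)(1-h)^{2t/k}=2E_0(1-h)^{2t/k}.$$

Under any teacher, the same initialization keeps $y\in[0,1]^n$, and each round moves one entry by at most $h$. The squared displacement of $y$ after $t$ rounds is thus at most $ht$. Hence $\sqrt{2E_t}\ge\sqrt{2E_0}-\sqrt{ht/n}$. Since $2E_0\ge3/16$, halving the risk takes $\Omega(n/h)$ rounds. ∎

### A.8 Proof of Proposition 13

*Proof.* Here $H=\operatorname{diag}(1,2s^2/3)$. Presenting $(1,b)$, with $|b|\le s$, maps the coefficient error $(x,y)$ to
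$$x'=(1-\eta)x-\eta by,\qquad y'=y-\eta b(x+by).$$
If $|x|\le2sy$, then $y'\ge(1-3\eta s^2)y$. Using $6s^2\le1$, we also get
$$|x'|\le(2-\eta)sy\le2s(1-3\eta s^2)y\le2sy'.$$
So the cone $|x|\le2sy$ is invariant, and $y_t\ge(1-3\eta s^2)^t$. Finally, $E_t\ge y_t^2E_0$ and $3s^2=9/(2\kappa)$. ∎
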